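# An Exact Efficiency Bound for Integrating Stratified Gaussian Trials When the Outcome Link Is Known Only Up to a Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials of the same treatment often record different outcome scales. Parikh et al. (2025) found an efficiency gain from combining such trials when the link between the scales is known exactly, and none when its slope is unknown. We determine how far the gain extends when the slope may vary with covariates inside a known band.

For balanced Gaussian trials with $K\to\infty$ equal strata, we derive the limiting power of the best valid test of the average treatment effect. The alternatives are local, with stratum effects that are polynomially too weak to detect individually and are arranged in an unknown order. The formula is exact, constants included, at all but at most one distance from the null. It is attained by subtracting an unbiased estimate of a polynomial bound on the bias.

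With trials of comparable size and effects of the order of a standard error, a band of relative half-width $\epsilon$ around the correct link keeps the entire known-link gain if $\epsilon K^{1/4}\to0$, and none of it if $\epsilon K^{1/4}\to\infty$. With a fixed band and a constant effect, gains begin when the auxiliary trial is of order $\sqrt K$ times larger than the primary one. Still larger trials contribute through successively higher moments of their stratum effects.

## 1 Introduction

An auxiliary study can sharpen the conclusions of a trial only if their outcomes can be related. In research on opioid use disorder, for example, withdrawal is rated by patients in some trials and by clinicians in others. Parikh et al. (2025) connect a primary outcome $Y$ to an auxiliary outcome $W$ through

$$
\mathbb E[Y(t)\mid X]=\alpha(X)\,\mathbb E[W(t)\mid X]+\beta(X).
$$

Their Theorem 2 gives an efficiency gain for a known link, their Theorems 3 and 4 give none for an unknown slope $\alpha$, and their Theorem 5 describes the bias caused by a wrong slope.

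Applications fall between these extremes. Their own case study derives a slope from clinical thresholds and then varies it by $\pm50\%$. Such knowledge bounds the bias of pooling by a multiple of the average *absolute* conditional effect. That quantity is unknown and difficult to estimate. We therefore ask: *how much of the known-link gain can a valid procedure keep when the slope is known only up to a band?*

**Contributions.** We answer this question for stratified Gaussian trials with many weak strata.

- We prove a bound on the limiting power of every valid test (Theorem 1). The primary-only and known-link information are special cases. In general there is an additional term, determined by a moment problem.
- We construct confidence bounds that are asymptotically valid uniformly over the model, however large or irregular the effects are, and that attain this power (Theorem 2).
- We evaluate the bound for trials of comparable size (Corollary 1) and for a fixed band (Corollaries 2 and 3). For a fixed band and between the critical sample sizes, one procedure is optimal for all effect distributions simultaneously.

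Section 2 reviews related work and Section 3 introduces the model. Section 4 presents the results, Section 5 relates them to the withdrawal example, and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Relevant Literature

Three lines of work are closest to ours.

**Integration with Disparate Outcomes.** Since Parikh et al. (2025), gains have been obtained by adding measurements or structure. N. Wang et al. (2026) use secondary outcomes recorded in both studies. Li (2026) calibrates an observational contrast through a finite-dimensional regression. Earlier, G. Wang et al. (2024) studied transportable ratios of conditional means. We have no jointly measured outcomes, and each stratum has its own slope and intercept.

**Inference under Bounded Bias.** Donoho (1994) and Armstrong and Kolesár (2018, 2021) give sharp theories for convex parameter sets, which cover a known bound on the bias. Chen et al. (2021) give rates and limits of adaptation for combining a trial with biased data. Rambachan and Roth (2023) bound a bias relative to other unknown parameters, in fixed dimension. Our set of effects is a union of $2^K$ convex cones whose convex hull is the whole space, so convexifying it loses every gain.

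**Nonsmooth Functionals and Tolerant Testing.** Moment matching and unbiased Hermite estimation come from Lepski et al. (1999) and Cai and Low (2011). Ingster (2001) and Kania et al. (2025) test whether the norm of a Gaussian mean exceeds a tolerance. For the $\ell_1$ norm, the latter determine the separation up to logarithmic factors. The factor $K^{1/4}$ is the classical detection scale in that literature.

We also use weak-signal expansions in moments, as in Bandeira et al. (2020), and the duality between moments and polynomial majorants (Karlin and Studden, 1966). Our contribution is the exact bound for the two-trial problem, in which the estimates and the allowance for bias must be optimized together. We know of no earlier bound of this kind.

## 3 Preliminaries

**Setup and Notations.** The covariate is a stratum $k\in\{1,\dots,K\}$, and a bar denotes an average over strata. For a law $F$ on $\mathbb R$, write $m_j(F)=\int u^j\,dF$ and $A(F)=\int|u|\,dF$. Let $H_j$ be the monic Hermite polynomials for the standard normal law, whose distribution function is $\Phi$. Fix a level $a\in(0,1/2)$ and put $z=\Phi^{-1}(1-a)$. All design quantities may depend on an index $n\to\infty$.

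**Assumptions & Identification.**

**A.1** *(Design).* The strata have equal population weight. Each has $n_0/(2K)$ primary and $n_1/(2K)$ auxiliary units randomized to each arm $T\in\{0,1\}$. Outcomes are independent, with known variances:

$$
Y\sim N(g_k+\theta_kT,\sigma_Y^2),\qquad W\sim N(f_k+\phi_kT,\sigma_W^2).
$$

The target is the average treatment effect $\tau=\bar\theta$. Put $I_0=n_0/(4\sigma_Y^2)$ and $I_1=n_1/(4\sigma_W^2)$. The within-stratum differences in means are independent, with

$$
\hat\theta_k\sim N(\theta_k,K/I_0),\qquad \hat\phi_k\sim N(\phi_k,K/I_1).
$$

We measure the target in primary standard errors, as $t=\sqrt{I_0}\,\tau$.

## 4 Data Integration with a Banded Outcome Link

**A.2** *(Banded Link).* For known $0<\alpha_-<\alpha_+<\infty$,

$$
\theta_k=\alpha_k\phi_k,\qquad g_k=\alpha_kf_k+\beta_k,\qquad \alpha_k\in[\alpha_-,\alpha_+].
$$

The parameters are otherwise unrestricted.

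### 4.1 Canonical Form and Asymptotic Regime

A rotation simplifies A.2. Define

$$
\zeta_\pm=\arctan\big(\alpha_\pm\sqrt{I_0/I_1}\big),\qquad
w_n=\sin^2\frac{\zeta_++\zeta_-}{2},\qquad
\gamma=\tan\frac{\zeta_+-\zeta_-}{2}\in(0,1),
$$

and set

$$
\mu_k=\sqrt{w_nI_0}\,\theta_k+\sqrt{(1-w_n)I_1}\,\phi_k,\qquad
d_k=\sqrt{(1-w_n)I_0}\,\theta_k-\sqrt{w_nI_1}\,\phi_k .
$$

Under A.2, the point $(\sqrt{I_0}\theta_k,\sqrt{I_1}\phi_k)$ lies in a double wedge, and $\mu_k$ is its coordinate along the bisector. Write $v_k=\gamma\mu_k$. Rotating the estimates in the same way gives independent observations with

$$
\hat\mu_k\sim N(\mu_k,K),\qquad \hat d_k\sim N(d_k,K),\qquad |d_k|\le|v_k|,\qquad
t=\sqrt{w_n}\,\bar\mu+\sqrt{1-w_n}\,\bar d. \tag{1}
$$

The statistic $\sqrt{w_n}\,\bar{\hat\mu}$ is the known-link estimator of Parikh et al., computed at the bisecting slope. Its variance is $w_n$, compared with $1$ for the primary-only estimator, and its bias is $-\sqrt{1-w_n}\,\bar d$.

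Each $v_k$ is observed with precision $\lambda=1/(K\gamma^2)$. We study the regime in which this precision is small.

**A.3** *(Many Weak Strata).* We have $K\to\infty$ and $w_n\to w\in[0,1]$. For an even integer $L\ge2$,

$$
K\lambda^L/L!\to\rho\in[0,\infty],\qquad K\lambda^{L+2}\to0,
$$

where $\rho=0$ is allowed only if $L=2$.

**A.4** *(Local Alternative).* The effects $(\theta_k^*,\phi_k^*)$ satisfy A.2, and $\max_k|v_k^*|$ stays bounded. The empirical law $G_n$ of the $v_k^*$ converges weakly to $G$, and $\bar d^*\to b$. The null values $\tau_0$ satisfy $\sqrt{I_0}(\tau^*-\tau_0)\to y>0$.

*Remark 1 (On A.3).* Every sequence with $K\to\infty$ and $\lambda\le K^{-c}$, for some $c>0$, has a subsequence satisfying A.3. Make every $K\lambda^j$ converge in $[0,\infty]$. Then take the largest even $L\ge2$ with a positive limit, or $L=2$ if there is none.

A test is *valid* if it rejects with probability at most $a$ at every parameter satisfying A.1, A.2 and $\tau\le\tau_0$. Let $\pi_n$ be the largest power that a valid test can guarantee over all rearrangements of the pairs $(\theta_k^*,\phi_k^*)$ among the strata and all baselines. The test may thus be designed for the true distribution of effects, but it is not told which stratum has which effect.

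### 4.2 Efficiency Bound

For $c\ge0$, define

$$
\Psi(c)=\inf\{m_L(F):\ m_j(F)=m_j(G)\text{ for }j<L,\ A(F)\ge c\},
$$

$$
D(c)=\rho\,\big(\Psi(c)-m_L(G)\big)_+^2,
$$

with $\inf\varnothing=\infty$ and $\infty\cdot0=0$. Informally, $D(c)$ is the evidence against there being enough heterogeneity to support a bias of size $c$. Holding $G$ and $b$ fixed, set

$$
J(y)=\inf\Big\{h^2+(b'-b)^2+D(|b'|):\ \sqrt w\,h+\sqrt{1-w}\,(b'-b)\le-y\Big\}. \tag{2}
$$

**Theorem 1 (Efficiency bound under a banded link).** *Under A.1–A.4,*

$$
\Phi\big(\sqrt{J(y)}-z\big)\le\liminf_n\pi_n\le\limsup_n\pi_n\le\Phi\big(\sqrt{J(y+)}-z\big).
$$

*The right limit $J(y+)$ equals $J(y)$ at all but at most one $y>0$. It does so at every $y$ if $w>0$, or if $L=2$ and $\rho<\infty$. The same conclusions hold if all $\beta_k$ are known to be zero.*

Without the term $D$, (2) equals $y^2$, the primary-only information. If $D$ forces $b'=b=0$, it equals $y^2/w$, the known-link information.

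For $L=2$, Cauchy–Schwarz and two-point laws give $\Psi(c)=\max\{m_1(G)^2,c^2\}$, so

$$
D(c)=\rho\,\big(c^2-m_2(G)\big)_+^2. \tag{3}
$$

*Remark 2 (Independent sampling).* Suppose strata are sampled uniformly, treatment is assigned by a fair coin, and $\min(n_0,n_1)/(K\log K)\to\infty$. With probability tending to one, all cell counts are within a factor $1\pm o(1)$ of those in A.1. By adding noise to cell means, the experiment is then sandwiched between two balanced ones in which $I_0$ and $I_1$ are multiplied by a common factor $1\pm o(1)$. No limit changes, so Theorem 1 carries over.

### 4.3 Inference That Attains the Bound

An unbiased estimator of $K^{-1}\sum_kv_k^j$ is

$$
\hat m_j=\frac{1}{K\lambda^{j/2}}\sum_{k=1}^K H_j\big(\hat\mu_k/\sqrt K\big).
$$

Call a number $\kappa$ and a polynomial $q(u)=\sum_{j=0}^Lq_ju^j$ a *majorizing pair* if, for some $\eta>0$,

$$
q(u)\ge|\kappa u|+\eta(1+u^L)\qquad\text{for all }u\in\mathbb R. \tag{4}
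$$

Define

$$
S(\kappa,q)=\sqrt{w_n}\,\bar{\hat\mu}+(\sqrt{1-w_n}-\kappa)\,\bar{\hat d}-\sum_{j=0}^Lq_j\hat m_j,
$$

$$
\sigma_n^2=w_n+(\sqrt{1-w_n}-\kappa)^2+\frac{L!\,q_L^2}{K\lambda^L}.
$$

The first two terms of $S$ interpolate between the primary-only and pooled estimators. The last removes an estimated upper bound on the resulting bias.

**Theorem 2 (Uniform validity and attainment).** *Assume A.1–A.3 with $\rho>0$.*

*(a) For every fixed majorizing pair,*

$$
\limsup_n\ \sup\ \Pr\{S(\kappa,q)-z\sigma_n>t\}\le a,
$$

*where the supremum is over the entire model. If $\sigma_n\to0$, then $\sup\Pr\{S(\kappa,q)>t\}\to0$.*

*(b) Under A.4, for every $\delta>0$ there is a majorizing pair such that rejecting when $S(\kappa,q)-z\sigma_n>\sqrt{I_0}\tau_0$ has limiting power at least $\Phi(\sqrt{J(y)}-z)-\delta$.*

When $\rho=0$, we have $J(y)=y^2$, and the primary-only test attains the bound.

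### 4.4 How Far the Known-Link Gain Extends

Write the band as $\alpha_\pm=\alpha_0(1\pm\epsilon)$, with $0<\epsilon<1$. We begin with trials of comparable size, the regime of Parikh et al.

**Corollary 1 (Required accuracy of the link).** *Assume A.1, A.2, $K\to\infty$ and*

$$
\frac{I_0}{I_0+I_1/\alpha_0^2}\to w_0\in(0,1),\qquad \epsilon K^{1/4}\to e\in[0,\infty].
$$

*Let $\tau_0=0$ and $\sqrt{I_0}\tau^*\to y>0$, with $\max_k\sqrt{I_0}|\theta_k^*|$ bounded and every true slope equal to $\alpha_0$. Then $\pi_n\to\Phi(\sqrt J-z)$. For $0<e<\infty$,*

$$
J=\min_{c\in\mathbb R}\left\{\frac{(y-\sqrt{1-w_0}\,c)^2}{w_0}+c^2+\frac{c^4}{2w_0^2(1-w_0)^2e^4}\right\}.
$$

*For $e=0$ we have $J=y^2/w_0$, and for $e=\infty$ we have $J=y^2$.*

Any fixed uncertainty about the slope therefore eventually removes the entire gain, even though the working link is correct. A much larger auxiliary trial restores a gain.

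**Corollary 2 (First gain under a fixed band).** *Assume A.1 and A.2 with a fixed band, $K\to\infty$ and $I_1/(\alpha_0^2I_0\sqrt K)\to r\in(0,\infty)$. Let $\tau_0=0$ and $\theta_k^*=\alpha_0\phi_k^*=y/\sqrt{I_0}$ for all $k$, with $y>0$. Then $\pi_n\to\Phi(\sqrt J-z)$, where*

$$
J=y^2+\frac{r^2}{2}\,(\epsilon^{-2}-1)^2\,y^4 .
$$

The auxiliary contribution is quadratic in the auxiliary sample size. Since $\pi_n$ is monotone in $I_1$, there is no gain when $r=0$, and the power tends to one when $r=\infty$.

For still larger trials, define

$$
U_L(G)=\max\{A(F):\ m_j(F)=m_j(G)\text{ for }j<L,\ m_L(F)\le m_L(G)\}.
$$

**Corollary 3 (Between the critical sample sizes).** *Assume A.1, A.2 and A.4 with a fixed band and $K\to\infty$. Let $I_1/I_0\asymp K^s$, where $1-1/L<s<1-1/(L+2)$ and $L\ge2$ is even. Then*

$$
\pi_n\to\begin{cases}\Phi(y-z),&y<b+U_L(G),\\[2pt] 1,&y>b+U_L(G).\end{cases}
$$

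*One lower confidence bound, asymptotically valid uniformly over the model, attains these limits for all $(G,b,y)$. If $G$ has infinite support, then $U_L(G)>A(G)$ for every $L$, and $U_L(G)\downarrow A(G)$ as $L\to\infty$.*

Exact knowledge of the auxiliary effects would refute the null whenever $y>b+A(G)$. For $b+A(G)<y<b+U_L(G)$, the auxiliary population thus settles the question, yet the auxiliary sample adds no limiting power.

## 5 Sensitivity Analysis for Withdrawal Scales

The range examined by Parikh et al. corresponds to $\epsilon=1/2$. Their analysis assumes a constant slope and repeats the estimation across that range. This does not protect against slopes that vary within it.

For example, let half the strata have $(\phi_k,\alpha_k)=(2,\alpha_0/2)$ and half have $(-1,3\alpha_0/2)$. Every constant slope converts the auxiliary average $1/2$ into a positive effect, although $\tau=-\alpha_0/4$.

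Theorem 2 supplies the missing protection, and Corollary 2 gives its cost. For this band,

$$
J=y^2+\tfrac92r^2y^4 .
$$

With a known link, the same trials would provide information of about $y^2(1+r\sqrt K)$. This calculation concerns design A.1 and is not a reanalysis of the opioid data.

## 6 Discussion & Conclusion

**Summary.** We found the best limiting power for combining stratified Gaussian trials under a banded link, and procedures that attain it. With comparable trials and local effects, the full known-link gain extends to relative errors $o(K^{-1/4})$ in the slope and no further. Under a fixed band, a sufficiently large auxiliary trial helps by limiting the heterogeneity that could conceal a bias.

**Limitations & Future Work.** We assume equal strata, normal errors and known variances. Theorem 1 does not cover fixed $K$ or individually detectable stratum effects. The optimal pair in Theorem 2 generally depends on the alternative at which power is sought, although validity does not.

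Our criterion is a worst case over baselines and arrangements of effects. Smoothness of the link, or a known intercept with baselines away from zero, can supply information that we do not use. Corollaries 2 and 3 let $I_1/I_0$ diverge, so they do not contradict the fixed-distribution results of Parikh et al.

## References

- Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*.
- Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*.
- Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*.
- Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proceedings of the AMS*.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
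- Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.
- Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory of Probability and Its Applications*.
- Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
- Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, H. H. (2026). Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285.
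- Parikh, H., Nguyen, T. Q., Stuart, E. A., Rudolph, K. and Miles, C. (2025). A cautionary tale on integrating studies with disparate outcome measures for causal inference. arXiv:2505.11014.
- Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies*.
- Wang, G., Levis, A., Steingrimsson, J. and Dahabreh, I. (2024). Causal inference under transportability assumptions for conditional relative effect measures. arXiv:2402.02702.
- Wang, N., Josey, K., Bekelman, D. and Barnatchez, K. (2026). Adaptive data fusion with misaligned outcomes using control variates. arXiv:2612.17615.

## Appendix A: The Moment Problem

Let $\mathcal E\subset\mathbb R^{L+1}$ consist of the vectors $(b',m_1,\dots,m_L)$ for which some law $F$ satisfies

$$
m_j(F)=m_j\ \ (j<L),\qquad m_L(F)\le m_L,\qquad A(F)\ge|b'|.
$$

**Lemma 1.** *The set $\mathcal E$ is closed and convex. The extrema defining $U_L(G)$ and each finite $\Psi(c)$ are attained. The function $b'\mapsto D(|b'|)$ is convex and vanishes at $b$.*

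*Proof.* Mixing laws gives convexity. A sequence of laws with bounded $L$th moments has a weakly convergent subsequence. Along it, $A$ and the lower moments converge by uniform integrability, and $m_L$ is lower semicontinuous. This gives closedness and attainment.

The epigraph of $\Psi(|\cdot|)$ is a section of $\mathcal E$, so $\Psi(|\cdot|)$ and $D(|\cdot|)$ are convex. Finally, (1) gives $|b|\le A(G)$, so $\Psi(|b|)\le m_L(G)$. ∎

Consequently $J$ is convex and nondecreasing. It is therefore continuous on $(0,\infty)$, except possibly at the endpoint of the interval on which it is finite. It is finite everywhere if $w>0$, by taking $b'=b$, and also if $L=2$ and $\rho<\infty$, by (3). This proves the continuity assertions of Theorem 1.

**Lemma 2.** *Let $G_n$ be as in A.4, let $\Psi(c)<\infty$, and put $\Delta=(\Psi(c)-m_L(G))_+$. For every $\eta>0$ and all large $n$, there are laws $F_n$ on a common compact interval with $\liminf A(F_n)\ge c-\eta$ and the following properties.*

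1. *If $\Delta>0$, then $F_n$ and $G_n$ share their first $L-1$ moments, and $m_L(F_n)-m_L(G_n)\to\Delta$.*
2. *If $\Delta=0$, then they share their first $L+1$ moments.*

*Proof.* Let $F$ attain $\Psi(c)$. The integrals of finitely many integrable functions under a probability law can be reproduced by a finitely supported law (the Richter–Tchakaloff theorem; see Bayer and Teichmann, 2006). We may therefore take $F$ finitely supported.

Define $p$ by $2p+1=L-1$ in case 1 and $2p+1=L+1$ in case 2. In both cases $F$ and $G$ share the moments of order below $2p$, and $m_{2p}(F)\le m_{2p}(G)$.

*Degenerate case.* Suppose $G$ has at most $p$ support points. Let $Q$ be monic of degree $p$, with exactly those points as its zeros. Then $\int Q^2dF\le\int Q^2dG=0$, so $F$ is supported on the same points. Their masses are determined by the moments of order below $p$, so $F=G$. Hence $\Delta=0$, and $F_n=G_n$ works.

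*Nondegenerate case.* Suppose $G$ has more than $p$ support points. Write $\mathbf m=(m_1,\dots,m_{2p+1})$, and let $\mathcal S$ be the convex set of these vectors over compactly supported laws.

The point $\mathbf m(G)$ is interior to $\mathcal S$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $2p+1$ that is nonnegative on $\mathbb R$ and vanishes on the support of $G$. Such a polynomial has at most $p$ distinct real zeros.

We next find a compactly supported $F'$ with $\mathbf m(F')=\mathbf m(G)$ and $A(F')\ge c-\eta$. In case 1 take $F'=F$. In case 2 put $e_j=m_j(G)-m_j(F)$, so that $e_L\ge0$. For large $N$, set

$$
p_\pm=\frac{e_L}{2N^L}+\frac{(\pm e_{L+1})_+}{N^{L+1}},\qquad
F^{(N)}=(1-p_+-p_-)F+p_+\delta_N+p_-\delta_{-N}.
$$

Then $\mathbf m(F^{(N)})\to\mathbf m(G)$ and $A(F^{(N)})\to A(F)$. Fix a small $\xi>0$. For large $N$, some compactly supported law $R$ has moment vector

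$$
\mathbf m(G)+\frac{1-\xi}{\xi}\big(\mathbf m(G)-\mathbf m(F^{(N)})\big).
$$

Take $F'=(1-\xi)F^{(N)}+\xi R$. Its moment vector is $\mathbf m(G)$, and $A(F')\ge(1-\xi)A(F^{(N)})\ge c-\eta$ for suitable $\xi$ and $N$.

Finally, choose finitely many compactly supported laws whose moment vectors have $\mathbf m(G)$ in the interior of their convex hull. Let $\xi_n\to0$ so slowly that $(\mathbf m(G_n)-\mathbf m(G))/\xi_n\to0$. For large $n$, some mixture $R_n$ of these laws has moment vector $\mathbf m(G)+(\mathbf m(G_n)-\mathbf m(G))/\xi_n$. The laws $F_n=(1-\xi_n)F'+\xi_nR_n$ have all the required properties. ∎

## Appendix B: Proof of Theorem 1 (Efficiency Bound)

The first inequality follows from Theorem 2, applied at a level $a'<a$, by letting $a'\uparrow a$. Those tests are valid for large $n$, and their power depends on neither the arrangement nor the baselines. For $\rho=0$, use the primary-only test.

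It remains to prove the last inequality. Restrict to $g_k=-\theta_k/2$ and $f_k=-\phi_k/2$, for which $\beta_k=0$. The independent vectors

$$
O_k=K^{-1/2}(\hat\mu_k,\hat d_k)\sim N\big((\sqrt\lambda\,v_k,\ d_k/\sqrt K),\ \mathrm{Id}_2\big)
$$

are then sufficient. Note that $1/K\le\lambda=o(K^{-1/(L+2)})$.

**Step 1: Replace the rearrangement by independent sampling.** Let $p_k$ be the density of $O_k$ at $(v_k^*,d_k^*)$, and let $\bar p$ be their average. Let $P_1$ be the law of the data under a uniformly random rearrangement, and put $Q_1=\bar p^{\otimes K}$. Han and Niles-Weed (2024) study such comparisons in general. A simple bound suffices here.

By convexity and A.4,

$$
\chi^2(p_i\|\bar p)\le\max_j\chi^2(p_i\|p_j)\le C\lambda .
$$

Given the labels assigned to the first $k-1$ strata, the density of $O_k$ is the average of the remaining $K-k+1$ densities. These form a sample without replacement, so the expected $\chi^2$ divergence of their average from $\bar p$ is at most $C\lambda/(K-k+1)$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give

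$$
\mathrm{KL}(P_1\|Q_1)\le C\lambda(1+\log K)\to0 .
$$

It therefore suffices to bound the power of valid tests under $Q_1$.

**Step 2: Construct a null prior.** We may assume $J(y+)<\infty$. Choose $y'>y$ and $(h,b')$ with $D(|b'|)<\infty$ and

$$
\sqrt w\,h+\sqrt{1-w}\,(b'-b)\le-y'.
$$

Fix $0<\eta<y'-y$.

If $\rho>0$, take $F_n$ from Lemma 2 with $c=|b'|$. In this case A.3 implies $\gamma\to0$. If $\rho=0$, let $F_n$ put mass $1/2$ at each of $m_1(G_n)\pm|b'|$.

Draw $u_k$ independently from $F_n$, and set

$$
v_k=u_k+\gamma h,\qquad
b_n''=\operatorname{sign}(b')\min\{|b'|,\mathbb E|v_1|\},\qquad
d_k=b_n''\,\frac{|v_k|}{\mathbb E|v_1|},
$$

with $0/0=0$. These variables are bounded and satisfy $|d_k|\le|v_k|$, so A.2 holds. In both cases $\liminf\mathbb E|v_1|\ge|b'|-\eta$. Pass to a subsequence along which $\pi_n$ tends to its limit superior and $b_n''\to b''$. Then $|b''-b'|\le\eta$.

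Since $m_1(F_n)=m_1(G_n)$, we have $\bar\mu=\bar\mu^*+h+O_p(\sqrt\lambda)$. Also $\bar d\to b''$ in probability. Hence, in probability,

$$
t-\sqrt{I_0}\tau_0\to y+\sqrt w\,h+\sqrt{1-w}\,(b''-b)\le y-y'+\eta<0 .
$$

If $Q_0$ denotes the resulting product law of the data, every valid test has $Q_0$-rejection probability at most $a+o(1)$.

**Step 3: Expand the likelihood ratio.** Put $B(x)=\exp\{C(1+|x_1|+|x_2|)\}$, with $C$ sufficiently large. Uniformly for bounded $(u,h,d)$, the density of $N((\sqrt\lambda u+h/\sqrt K,\ d/\sqrt K),\mathrm{Id}_2)$ relative to the standard normal law is

$$
e^{\sqrt\lambda ux_1-\lambda u^2/2}+\frac{hx_1+dx_2}{\sqrt K}+O\big(\sqrt{\lambda/K}\big)B(x).
$$

Moreover, for each fixed $\ell$,

$$
e^{\sqrt\lambda ux_1-\lambda u^2/2}=\sum_{j=0}^{\ell}\frac{\lambda^{j/2}u^j}{j!}H_j(x_1)+O\big(\lambda^{(\ell+1)/2}\big)B(x).
$$

Let $\Lambda_0$ and $\Lambda_1$ be the relative densities of one stratum under $Q_0$ and $Q_1$. Integrating these expansions gives

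$$
\sqrt K(\Lambda_0-\Lambda_1)=hx_1+(b''-b)x_2+\sqrt{\frac{D(|b'|)}{L!}}\,H_L(x_1)+o(1)B(x). \tag{5}
$$

To verify (5), consider three cases.

- If $\rho=0$, take $\ell=1$ and use $K\lambda^2\to0$.
- If $\rho>0$ and $\Delta=0$, take $\ell=L+1$ and use $K\lambda^{L+2}\to0$.
- If $\rho>0$ and $\Delta>0$, then $\rho<\infty$ because $D(|b'|)$ is finite. Take $\ell=L$, and use $K\lambda^{L+1}\to0$ and $\sqrt{K\lambda^L}\,\Delta/L!\to\sqrt{\rho\Delta^2/L!}$.

The functions $x_1$, $x_2$ and $H_L(x_1)/\sqrt{L!}$ are orthonormal. Also $\Lambda_1\to1$ pointwise and $\Lambda_1\ge1/B$. Thus the variables $\xi_k=(\Lambda_0/\Lambda_1)(O_k)-1$ are centered under $Q_1$, and dominated convergence gives

$$
K\,\mathbb E\xi_1^2\to V:=h^2+(b''-b)^2+D(|b'|),\qquad K\,\mathbb E|\xi_1|^3=O(K^{-1/2}).
$$

Lyapunov's theorem and a second-order expansion of $\log(1+\xi_k)$ now show that

$$
\log(dQ_0/dQ_1)\rightsquigarrow N(-V/2,V)\qquad\text{under }Q_1 .
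$$

By Le Cam's third lemma and the Neyman–Pearson lemma, tests of asymptotic size at most $a$ under $Q_0$ have limiting power at most $\Phi(\sqrt V-z)$ under $Q_1$.

Let $\eta\downarrow0$, take the infimum over $(h,b')$, and let $y'\downarrow y$. This proves the bound. The construction has $\beta_k=0$ throughout, which gives the last assertion of the theorem. ∎

## Appendix C: Proof of Theorem 2 (Validity and Attainment)

**(a) Validity.** Write $\hat\mu_k/\sqrt K=\sqrt\lambda v_k+Z_k$ and $\bar{\hat d}=\bar d+Z'$, with independent standard normal errors. The Hermite addition formula gives

$$
\hat m_j=\sum_{i=0}^j\binom ji\frac{1}{K\lambda^{i/2}}\sum_kv_k^{j-i}H_i(Z_k).
$$

Therefore

$$
S=t-\kappa\bar d-\overline{q(v)}+N_n+R_n, \tag{6}
$$

where $R_n$ collects the terms with $1\le i\le L-1$, and

$$
N_n=\sqrt{\frac{w_n}{K}}\sum_kZ_k+(\sqrt{1-w_n}-\kappa)Z'-\frac{q_L}{K\lambda^{L/2}}\sum_kH_L(Z_k).
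$$

The law of $N_n$ does not depend on the parameters. By orthogonality and the central limit theorem, $N_n\rightsquigarrow N(0,\sigma^2)$, where $\sigma=\lim\sigma_n$.

Put $M=1+\overline{v^L}$ and $\omega_k=\max(1,|v_k|)$, so that $\sum_k\omega_k^L\le KM$. Since $\rho>0$, we have $\lambda^{-1}\le CK^{1/L}$. Each term of $R_n$ with index $i$ is centered and has variance at most

$$
CK^{i/L-2}\sum_k\omega_k^{2(L-i)}.
$$

If $i\ge L/2$, the sum is at most $KM$, which gives the bound $CK^{i/L-1}M$. If $i<L/2$, the sum is at most $(KM)^{2-2i/L}$, which gives $CK^{-i/L}M^2$. Hence, uniformly over the model,

$$
\mathbb ER_n^2\le CK^{-1/L}M^2. \tag{7}
$$

By (1) and (4), $\kappa\bar d+\overline{q(v)}\ge\eta M$. Equations (6) and (7) then give $S-t\le N_n-\eta/2$ outside an event of probability $O(K^{-1/L})$, uniformly. Both assertions of (a) follow.

**(b) Attainment.** For $R>0$, put $R_j=R$ for $j<L$ and $R_L=\min(\rho,R)$. Let $J_R$ be the minimum of

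$$
h^2+(b'-b)^2+\sum_{j=1}^LR_j\big(m_j-m_j(G)\big)^2
$$

over $(h,b',m)\in\mathbb R\times\mathcal E$ subject to the linear constraint in (2). The feasible set is closed and nonempty and the objective is coercive, so a minimizer $(h_R,b_R,m_R)$ exists. Also $J_R>0$, because $y>0$.

We have $J_R\uparrow J(y)$. Indeed, $J_R\le J(y)$. If $J_R$ stays bounded, the minimizers have a feasible limit point with $m_j=m_j(G)$ for $j<L$, and also for $j=L$ when $\rho=\infty$. At this point $m_L\ge\Psi(|b'|)$, so $\lim J_R\ge J(y)$. If $J_R$ is unbounded, then $J(y)=\infty$.

Fix $R$. The linear constraint is strictly feasible in $\mathbb R\times\mathcal E$, so the problem of minimizing half the objective has a Lagrange multiplier $\nu\ge0$. The unconstrained minimizer $(0,b,m(G))$ violates the constraint. Hence $\nu>0$, and the constraint binds. Define $\kappa$ and $q_1,\dots,q_L$ by

$$
b_R-b=-\nu(\sqrt{1-w}-\kappa),\qquad q_j=\frac{R_j\big(m_{R,j}-m_j(G)\big)}{\nu}.
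$$

The first-order conditions are $h_R=-\nu\sqrt w$ and

$$
\kappa(b'-b_R)+\sum_{j=1}^Lq_j(m_j-m_{R,j})\ge0\qquad\text{for all }(b',m)\in\mathcal E .
$$

Apply this inequality to $F=\delta_u$ and $b'=\pm u$. It shows that

$$
q(u):=\sum_{j=1}^Lq_j(u^j-m_{R,j})-\kappa b_R\ \ge\ |\kappa u| .
$$

Substituting $y=-\sqrt w\,h_R-\sqrt{1-w}\,(b_R-b)$ and using $R_L\le\rho$, we obtain

$$
y-\kappa b-\int q\,dG=\frac{J_R}{\nu},\qquad
w+(\sqrt{1-w}-\kappa)^2+\frac{q_L^2}{\rho}\le\frac{J_R}{\nu^2}. \tag{8}
$$

Now put $q_\eta=q+\eta(1+u^L)$, so that $(\kappa,q_\eta)$ is a majorizing pair. Under A.4, equations (6) and (7) show that $S(\kappa,q_\eta)-\sqrt{I_0}\tau_0$ has a normal limit, possibly degenerate, with variance $\lim\sigma_n^2$. As $\eta\downarrow0$, its mean and variance tend to the two left sides in (8).

The limiting power is therefore at least $\Phi(\sqrt{J_R}-z)-\delta/2$ for small $\eta$. Taking $R$ large completes the proof. ∎

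## Appendix D: Proofs of the Corollaries

**Corollary 1.** If $0<e<\infty$, then $w_n\to w_0$ and $\gamma\sim\epsilon\sqrt{w_0(1-w_0)}$. Thus $L=2$ and

$$
\rho=\lim\frac1{2K\gamma^4}=\frac{1}{2w_0^2(1-w_0)^2e^4}.
$$

The $\mu_k^*$ are bounded, so $G=\delta_0$ and $b=0$. Substitute (3) into (2), where the constraint binds by convexity.

If $e=\infty$, then $\gamma\asymp\epsilon$ gives $\rho=0$. Along every subsequence on which the other limits exist, $J=y^2$.

If $e=0$, note that narrowing the band cannot reduce $\pi_n$. Letting $e\downarrow0$ in the first case gives $\liminf\pi_n\ge\Phi(y/\sqrt{w_0}-z)$. The reverse inequality follows from the Neyman–Pearson lemma, applied to the null with effects $\theta_k^*-\tau^*$ and slope $\alpha_0$, with centered baselines as in Appendix B. ∎

**Corollary 2.** Here $w=0$ and $\gamma\sim\epsilon\alpha_0\sqrt{I_0/I_1}$. Hence $L=2$, $\rho=r^2/(2\epsilon^4)$, $G=\delta_{\epsilon y}$ and $b=0$. When $w=0$, Lemma 1 reduces (2) to

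$$
J(y)=y^2+D(|b-y|). \tag{9}
$$

Now apply (3). ∎

**Corollary 3.** Here $w=0$ and $\lambda\asymp K^{s-1}$, so A.3 holds with $\rho=\infty$. Thus $D(c)=0$ for $c\le U_L(G)$, and $D(c)=\infty$ otherwise. Since $|b|\le A(G)\le U_L(G)$, the limits follow from (9) and Theorem 1.

*One optimal procedure.* Enumerate as $q^{(1)},q^{(2)},\dots$ the polynomials with rational coefficients for which $(1,q)$ is a majorizing pair. Each has $\sigma_n\to0$. By Theorem 2(a), if $i_n\to\infty$ slowly enough, then

$$
\underline t=\max\Big\{\sqrt{I_0}\,\bar{\hat\theta}-z,\ \max_{i\le i_n}S(1,q^{(i)})\Big\}
$$

exceeds $t$ with probability at most $a+o(1)$, uniformly over the model. Its limiting power is always at least $\Phi(y-z)$.

Suppose $y-b>U_L(G)$. The point $(y-b,m(G))$ can be strictly separated from the closed convex set $\mathcal E$, which contains $(0,m(G))$. Normalizing the separating functional and evaluating it at point masses gives a polynomial $q\ge|u|$ of degree at most $L$ with $\int q\,dG<y-b$.

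Add a small multiple of $1+u^L$ and approximate the coefficients by rationals. Some $q^{(i)}$ then satisfies the same strict inequality. By (6) and (7), in probability,

$$
S(1,q^{(i)})-\sqrt{I_0}\tau_0\to y-b-\int q^{(i)}dG>0 .
$$

Hence the power tends to one.

*Strictness.* Suppose $G$ has infinite support. By reflection, we may assume that its restriction $G^+$ to $(0,\infty)$ has infinite support. The Gram matrix of $1,u,\dots,u^L$ under $G^+$ is invertible, so some polynomial $P$ satisfies $\int u^jP\,dG^+=(-1)^j$ for $0\le j\le L$.

For small $\eta>0$, the measure $F=G+\eta(\delta_{-1}-P\,G^+)$ is a probability law with the same first $L$ moments as $G$. It has $A(F)=A(G)+2\eta$. Hence $U_L(G)>A(G)$.

*Convergence.* The feasible sets defining $U_L(G)$ decrease with $L$. As $L\to\infty$, every moment of a maximizer converges to the corresponding moment of $G$. A compactly supported law is determined by its moments, so the maximizers converge weakly to $G$. Their second moments are bounded, which gives $U_L(G)\downarrow A(G)$. ∎
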